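# On the complexity of recognizing relaxed Monge point sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of numbering $n$ distinct points so that their Euclidean distance matrix becomes a relaxed Monge matrix. In the plane, a Las Vegas algorithm on a real RAM decides in $n(\log n)^{O(1)}$ expected time whether this is possible and, if so, finds an optimal traveling salesman tour. The previous bound was $O(n^3)$. Only logarithmic factors can still be saved, since algebraic computation trees need $\Omega(n\log n)$ steps. In three dimensions, recognition is at least as hard as Hopcroft's problem with integer data. In logarithmic dimension it has no strongly subquadratic algorithm unless the Strong Exponential Time Hypothesis fails.

*Keywords:* Traveling salesman problem; Relaxed Monge matrix; Euclidean TSP; Lower bounds; Hopcroft's problem

## 1. Introduction

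In the traveling salesman problem (TSP) one looks for a shortest closed tour through $n$ cities with given distances $c_{ij}$. The problem is NP-hard, but many systems of linear inequalities on the distances make it tractable (see the survey [7]). Often they guarantee an optimal tour that is *pyramidal*, i.e., one that runs from city 1 to city $n$ through increasing indices and returns through decreasing indices. Such conditions depend on the numbering of the cities, so a suitable numbering has to be found first. This recognition problem has been studied both for matrices (e.g., [8]) and for planar point sets [10].

Burkard and Deĭneko [6] call a symmetric matrix a *relaxed Monge matrix* (RM-matrix) if

$$c_{i,i+1}+c_{jl}\le c_{il}+c_{j,i+1}\qquad\text{for all distinct } j,l>i+1. \tag{1}$$

They proved that the TSP with such a matrix has an optimal pyramidal tour. For finding a numbering that satisfies (1) they gave the bound $O(n^4)$, and $O(n^3)$ for points in the Euclidean plane. We know of no later improvement. In this note we determine how far the Euclidean bound can be lowered.

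Throughout, the cities are distinct points and $|xy|$ is their Euclidean distance. A sequence of cities is an *RM-sequence* if its distance matrix satisfies (1). A set of cities is an *RM-set* if it can be arranged as an RM-sequence, which we then call an *RM-order* of the set. Our algorithms run on a real RAM that performs algebraic operations of constant degree in unit time. The symbol $\tilde O$ suppresses powers of $\log n$.

In Section 2 we test a given planar sequence in $O(n\log^4 n)$ time. The closest earlier result of this kind is due to Alamdari et al. [1]. They use convex hulls to test whether a path is self-approaching, in linear time in the plane and in near-linear time in space. Their constraints are half-spaces, whereas (1) leads to regions bounded by hyperbolas, which need not be convex.

In Section 3 we recognize planar RM-sets and solve their TSP in $\tilde O(n)$ expected time, without any general position assumption. We take two ideas from [6]: an RM-order can be extended city by city, and ties force cities onto a hyperbola.

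In Section 4 we prove an $\Omega(n\log n)$ lower bound for the planar decision problem in the algebraic computation tree model.

In Section 5 we show that the planar result is unlikely to extend to space. *Hopcroft's problem* asks whether one of $n$ given points in the plane lies on one of $n$ given lines. It can be solved in $O(n^{4/3})$ time [9]. The exponent is optimal for a restricted class of algorithms [12] and is conjectured to be optimal in general, and reductions from this problem are a standard form of evidence for hardness [11]. We reduce its integer version to the recognition of RM-sets in $\mathbb R^3$. The same construction gives a near-quadratic lower bound in dimension $O(\log n)$ under the Strong Exponential Time Hypothesis (SETH).

## 2. Testing planar RM-sequences

Call two cities $a,b$ of a set $P$ a *leading pair* of $P$ if

$$|ab|+|xz|\le |ax|+|bz|\qquad\text{for all distinct }x,z\in P\setminus\{a,b\}. \tag{2}$$

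This condition is symmetric in $a$ and $b$. A sequence $(v_1,\dots,v_n)$ is an RM-sequence iff each $\{v_i,v_{i+1}\}$ is a leading pair of $\{v_i,\dots,v_n\}$. By the proof of [6, Proposition 2.2], it suffices to check (1) for $\min\{j,l\}=i+2$. Thus, in any dimension, (1) is equivalent to

$$|cp|-|fp|\le |f'c|-|ff'|, \tag{3}$$

where $\{f,f'\}=\{v_i,v_{i+1}\}$ in either order, $c=v_{i+2}$, and $p=v_l$ with $l\ge i+3$.

**Lemma 2.1.** *If $\{a,b\}$ is a leading pair of $P$, then the segment $ab$ is disjoint from every segment joining two other cities $x,z$ of $P$.*

**Proof.** If the segments share a point $q$, then
$$|ab|+|xz|=(|aq|+|qx|)+(|bq|+|qz|)\ge|ax|+|bz|.$$
By (2) equality holds, so $q$ lies on $ax$ and on $bz$. Exchanging $x$ and $z$, we see that $q$ lies on all six segments spanned by the four cities. At least three of the cities differ from $q$. They would lie in pairwise opposite directions from $q$, which is impossible. ∎

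The region defined by (3) may be the complement of a long thin spike. The next lemma shows that it becomes simple when it is cut by a line through $f$.

**Lemma 2.2.** *Let $f\ne c$ be points in the plane and let $\delta\le|fc|$. Let $G$ be a closed half-plane that contains $c$ and has $f$ on its boundary. Then for one of the two coordinate axes, which can be found in constant time, the set*
$$W=\{p\in G:\ |cp|-|fp|\le\delta\}$$
*meets every line parallel to that axis in a (possibly empty) interval.*

**Proof.** For $\delta\le0$ the set $W$ is convex. Let $\delta>0$ and take $f$ as the origin. Squaring $|cp|\le\|p\|+\delta$ gives
$$W=\{p\in G:\ 2\varphi(p)\ge\|c\|^2-\delta^2\},\qquad \varphi(p)=\delta\|p\|+c\cdot p .$$
Let $\nu$ be the inner unit normal of $G$. Then $\angle(\nu,c)\le\pi/2$. One of the four axis-parallel unit vectors, say $w$, is within $\pi/4$ of the bisector of $\nu$ and $c$. With $\alpha=\angle(w,\nu)$ we have $\alpha+\angle(w,c)\le\pi/2$. Therefore $c\cdot w\ge\|c\|\sin\alpha\ge\delta\sin\alpha$, while $e\cdot w\ge-\sin\alpha$ for every unit vector $e\in G$.

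Let $p\in W$ and $t\ge0$. Put $e=p/\|p\|$, or $e=\nu$ if $p=0$. Then $p+tw\in G$ and
$$\varphi(p+tw)\ge \varphi(p)+t(\delta\, e\cdot w+c\cdot w)\ge \varphi(p).$$
Hence $p+tw\in W$, and the axis parallel to $w$ has the required property. ∎

**Theorem 2.3.** *It can be decided deterministically in $O(n\log^4n)$ time whether a sequence of $n$ cities in the plane is an RM-sequence.*

**Proof.** Store $v_2,\dots,v_n$ in a two-dimensional range tree [5], using as keys the index and the polar angle around $v_1$. This gives canonical sets of total size $O(n\log^2n)$ such that the cities in any rectangle of keys form a union of $O(\log^2n)$ canonical sets. Compute the convex hull of each canonical set.

Consider one of the $2(n-3)$ choices of $i$ and $f$ in (3), and let $c=v_{i+2}$. The cities of index at least $i+3$ on either closed side of the line $v_1c$ correspond to $O(1)$ rectangles. So they are covered by $O(\log^2n)$ canonical sets $L$, for each of which $v_1$ is not an interior point of $Q=\operatorname{conv}(L\cup\{c\})$.

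In an RM-sequence, $f$ is not an interior point of $Q$ either. Otherwise the path $v_1v_2\dots v_{i+1}$ would meet an edge of $Q$, contrary to Lemma 2.1. Using the tangents from $f$ to $\operatorname{conv}L$, we can therefore in $O(\log n)$ time either reject the sequence or find a closed half-plane $G\supseteq L\cup\{c\}$ with $f$ on its boundary. Now (3) holds for all $p\in L$ iff $L\subseteq W$, where $W$ is the set of Lemma 2.2 with $\delta=|f'c|-|ff'|$. Assign $W$ to $L$.

It remains to check that each canonical set lies in all regions assigned to it. We treat the two axes separately. Suppose that $m$ regions meet all vertical lines in intervals. A point lies in all of them iff its abscissa is in the projection of each region and the point lies between the upper envelope of their lower boundaries and the lower envelope of their upper boundaries. The boundaries consist of $O(m)$ algebraic arcs of constant degree. So the envelopes can be computed in $O(m\log^2m)$ time [14], and each city is then tested by binary search.

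There are $O(n\log^2n)$ regions in total, which gives the stated bound. ∎

## 3. Recognizing planar RM-sets

We now produce a constant number of orders of a planar set $P$, one of which is an RM-order if $P$ has any. The following lemma controls all degeneracies.

Fix an RM-order and a set $Y$ of five cities. A triple $(a,b,x)$ is a *tie at $Y$* if $a$ and $b$ are neighbors in the order (either may come first), $x\notin Y$, all cities of $Y\cup\{x\}$ come after $a$ and $b$, and
$$|ab|+|xz|=|ax|+|bz|\qquad\text{for all }z\in Y .$$

**Lemma 3.1.** *In a planar RM-order there are at most four ties at $Y$. In a tie, $x$ is determined by $b$ and $Y$.*

**Proof.** Let $(a,b,x)$ be a tie and put $\delta=|ax|-|ab|$. Then $|xz|-|bz|=\delta$ for all $z\in Y$. If $\delta=|bx|$, then $b$ lies on the segment $xz$. If $\delta=-|bx|$, then $x$ lies on the segment $ab$. Lemma 2.1 excludes both cases. Hence $Y$ lies on a nondegenerate hyperbola with foci $b,x$ if $\delta\ne0$, and on the bisector of $b$ and $x$ if $\delta=0$.

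If $Y$ is not collinear, then every tie has $\delta\neq0$. Five points determine the hyperbola and hence its foci, and $b$ is the focus that comes first. This leaves two choices for $a$.

If $Y$ lies on a line, then every tie has $\delta=0$, and $x$ is the mirror image of $b$ in this line. Take a tie $(a,b,x)$ with $b$ as early as possible. By (2), every city after $a$ and $b$ lies in the closed half-plane bounded by the line that contains $x$. No two of these cities are mirror images of each other. So every tie $(a',b',x')$ has $b'\in\{a,b\}$, and for each $b'$ there are two choices for $a'$. ∎

We use the following result of Kaplan et al. [13]. A planar point set with additive weights $\omega(x)$ can be maintained under insertions, deletions, and queries for a point minimizing $|qx|+\omega(x)$, in polylogarithmic expected amortized time per operation. Any minimizer will serve us, so degeneracies inside this structure can be removed by symbolic perturbation.

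Let $S$ be a set of at least nine cities, let $a\notin S$, and let $Z\subset S$ with $|Z|=7$. The set of *candidates* $K(a)$ consists of $Z$ and two cities $x\in S\setminus Z$ with the smallest values of

$$|ax|-\frac17\sum_{z\in Z}|xz| . \tag{4}$$

After $\tilde O(n)$ preprocessing for $Z$, the set $K(a)$ is found with $O(1)$ operations of the data structure.

*If an RM-order of $S\cup\{a\}$ begins with $a,b$, then $b\in K(a)$.* Indeed, let $b\notin Z$. By (2), $|ab|-|bz|\le|ax|-|xz|$ for all $x\in S\setminus Z$ and $z\in Z$, so $b$ minimizes (4). Any other minimizer $x$ gives equality for every $z\in Z$, and hence a tie $(a,b,x)$ at each five-element subset of $Z$. By Lemma 3.1 there is at most one such $x$.

**Lemma 3.2.** *For any set $P$ of $n$ cities in the plane, one can compute in $\tilde O(n)$ expected time a set of $O(1)$ cities that contains the first city of every RM-order of $P$.*

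**Proof.** Let $|Z|=7$ and $a\notin Z$, and form $K(a)$ with $S=P\setminus\{a\}$. We say that $a$ *passes* $Z$ if some $y\in K(a)$ satisfies

$$|ay|+|xz|\le\min\{|ax|+|yz|,\ |yx|+|az|\} \tag{5}$$

for all $z\in Z\setminus\{y\}$ and $x\in P\setminus\{a,y,z\}$. Otherwise $a$ *fails* $Z$. For fixed $y$ and $z$, condition (5) is checked by two queries with weights $-|xz|$, after temporarily deleting $a,y,z$. So all cities can be tested against $Z$ in $\tilde O(n)$ expected time. The first city of an RM-order never fails.

We claim that, in a fixed RM-order $(v_1,\dots,v_n)$, at most 170 cities precede all of $Z$ and pass $Z$. Let $a\notin\{v_1,v_2\}$ be such a city, and write $\{a,y\}=\{v_k,v_l\}$ with $k<l$. Put $b=v_{k-1}$ if $k\ge2$, and $b=v_2$ if $k=1$. In both cases $v_l$ and all of $Z$ come after $v_k$ and $b$. Taking $x=b$ in (5) gives
$$|v_kv_l|+|bz|\le|v_kb|+|v_lz|\qquad\text{for }z\in Z\setminus\{v_l\},$$
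and (2) gives the reverse inequality. Thus $(v_k,b,v_l)$ is a tie at one of the 21 five-element subsets of $Z$. There are at most 84 such ties, and each accounts for at most two cities $a$. This proves the claim.

Start with $L=P$, and repeat the following round while $|L|\ge178$.

*Step 1:* Choose $R\subseteq L$ with $|R|=178$ uniformly at random.

*Step 2:* For every seven-element set $Z\subset R$, test all cities outside $Z$ and delete from $L$ those that fail.

*Step 3:* If no city of $R$ has failed, set $L:=\emptyset$.

If an RM-order exists, then by the claim some city of $R$ fails the set of the last seven cities of $R$. Hence Step 3 empties $L$ only if $P$ is not an RM-set, and no first city is ever lost.

For the running time, let $P$ be arbitrary. Let $\pi$ be the probability that a random city of $L\setminus Z$ fails a random seven-element set $Z\subset L$, and put $C=171\binom{178}{7}$. If $\pi\le1/(2C)$, then Step 3 empties $L$ with probability at least $1/2$. Otherwise Step 2 deletes in expectation at least $\pi(|L|-7)\ge|L|/(4C)$ cities. In either case the expected size of $L$ drops by a constant factor, so the expected number of rounds is $O(\log n)$. ∎

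**Lemma 3.3.** *For any set $P$ of $n$ cities in the plane and any $v\in P$, one can compute in $\tilde O(n)$ expected time a list of $O(1)$ orders of $P$. If some RM-order begins with $v$, then the list contains an RM-order.*

**Proof.** Choose a random permutation $\rho$ of $P$. We extend the sequence $(v)$ city by city. Let $a$ be its last city, $S$ the set of unused cities, and $Z$ the first seven cities of $S$ under $\rho$. A candidate $y\in K(a)$ is *beaten at* $z\in S\setminus\{y\}$ if
$$|ay|+|xz|>|ax|+|yz|\qquad\text{for some }x\in K(a)\setminus\{y,z\}.$$
While $|S|\ge9$, do the following.

*Step 1:* Discard all candidates that are beaten at a city of $Z$.

*Step 2:* If more than one candidate remains, discard all that are beaten at a city of $S$. We call this a *scan*.

*Step 3:* If no candidate remains, or if there have been more than 84 scans with the current $Z$, return the empty list. Otherwise append the remaining candidate that comes first in the input.

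At the end, return all completions by the last eight or fewer cities.

Suppose that the current sequence extends to an RM-order, and call $b$ *correct* if it can be the next city in such an order. A correct city $b$ is a candidate, and by (2) it is never beaten. If a candidate $y\neq b$ is not beaten at $z\notin\{b,y\}$, then together with (2) we obtain

$$|yz|-|bz|=|ya|-|ba|=:\delta . \tag{6}$$

If $y$ survives a scan, then (6) holds for all $z\in S\setminus\{b,y\}$. Exchange $b$ and $y$ in the RM-order. On the positions from $a$ onward, this replaces each distance $c_{jl}$ by $c_{jl}+\eta_j+\eta_l$, where $\eta$ is $\delta$ at the position of $b$, $-\delta$ at the position of $y$, and zero elsewhere. Such a change preserves (1), and each earlier pair of neighbors keeps its set of later cities. Hence $y$ is correct as well. (This is the symmetric case of [6, Lemma 3.1].)

Consequently the procedure always selects the correct city that comes first in the input. These choices do not depend on $\rho$ and belong to a single RM-order. By (6), every scan yields a tie $(a,b,y)$ of that order at a five-element subset of $Z$, and different scans have different cities $a$. By Lemma 3.1 the limit of 84 scans is never exceeded. This proves correctness.

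To bound the time on all inputs, run two independent copies in lockstep, and return the empty list if they ever disagree. As just shown, they agree whenever an RM-order begins with $v$. The sequence that one copy would produce alone is independent of the permutation used by the other. When $|S|=m$, its next city therefore belongs to the other copy's set $Z$ with probability $7/m$. So each copy changes $Z$ only $O(\log n)$ times in expectation. For each $Z$ we build the data structure anew, perform $O(n)$ operations on it, and make $O(1)$ scans of cost $O(n)$. ∎

**Theorem 3.4.** *A Las Vegas algorithm decides in $\tilde O(n)$ expected time whether $n$ cities in the plane form an RM-set. If they do, it finds an RM-order and an optimal tour within the same bound.*

**Proof.** Apply Lemma 3.3 to each city supplied by Lemma 3.2, and test the resulting $O(1)$ orders by Theorem 2.3. An RM-order admits an optimal tour that is pyramidal [6, Theorem 2.1]. A shortest pyramidal tour of an ordered planar point set can be computed in $O(n\log^2n)$ time by a theorem of de Berg et al. [4, Theorem 1]. ∎

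## 4. A lower bound in the plane

To certify that a set is not an RM-set, we have to exclude all of its orders. The tools for this, (7) and Lemma 4.1 below, hold in every dimension.

Write $ab\,|\,xz$ if $|ab|+|xz|$ is strictly smaller than both $|ax|+|bz|$ and $|az|+|bx|$. The *excess* $e(a,b)\ge0$ is $|ab|$ minus the absolute difference of the abscissae (first coordinates) of $a$ and $b$. Suppose that the abscissae of $x$ and $z$ both exceed those of $a$ and $b$ by at least $\gamma$. Projection onto the first axis shows that

$$e(a,b)+e(x,z)<2\gamma\quad\Longrightarrow\quad ab\,|\,xz . \tag{7}$$

Call a sequence $(v_1,\dots,v_N)$ with $N\ge6$ *rigid* if it has the following property, and keeps it when $v_1$ and $v_2$ are exchanged: for all $i\le N-3$ and $l\ge i+2$ there is $j\ge i+2$, $j\ne l$, with $v_iv_{i+1}\,|\,v_jv_l$.

**Lemma 4.1.** *If $(v_1,\dots,v_N)$ is rigid, then the only possible leading pairs of its set of cities are $\{v_1,v_2\}$ and $\{v_{N-1},v_N\}$. An RM-order that begins with $v_1$ and $v_2$, in either order, continues with $v_3,\dots,v_{N-2}$.*

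**Proof.** If $v_iv_{i+1}\,|\,v_jv_l$, then neither $\{v_i,v_l\}$ nor $\{v_{i+1},v_l\}$ is a leading pair of a set containing these four cities. Taking $i=1$ excludes $\{v_1,v_l\}$ for $l\ge3$. Taking $i=k-1$ excludes $\{v_k,v_l\}$ for $2\le k\le N-2$ and $l>k$.

For the same reason, when $2\le i\le N-3$, only $v_{i+1}$ can form a leading pair of $\{v_i,\dots,v_N\}$ with $v_i$. The second assertion follows by induction, applied to the given sequence or to the exchanged one. ∎

**Theorem 4.2.** *Every algebraic computation tree that recognizes RM-sets of $n$ cities in the plane has depth $\Omega(n\log n)$. The same bound holds for the worst-case expected cost of Las Vegas algorithms in this model.*

**Proof.** For $t\in[1,m]^m$ with distinct coordinates, let $P(t)$ consist of the $n=m+6$ points
$$(-2,1),\ (-1,0),\ (0,0),\quad (t_1,0),\dots,(t_m,0),\quad (m+1,0),\ (m+2,0),\ (m+3,1).$$
Number them $v_1,\dots,v_n$ from left to right. All excesses are below 1. If $t$ is a permutation of $(1,\dots,m)$, this is an RM-order by (7).

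For every $t$ the sequence is rigid. If the abscissae of $v_{i+1}$ and $v_{i+2}$ differ by at least 1, then (7) applies with any $j$. This covers $i\le2$, also after exchanging $v_1$ and $v_2$. Otherwise choose $j\in\{n-2,n-1\}\setminus\{l\}$. Then (7) applies with $\gamma=1$ if $l=n$, and with zero excesses if $l<n$. By symmetry, the reversed sequence is rigid too.

By Lemma 4.1, every RM-order of $P(t)$ starts with the two cities at one end, say the left one, and then runs through $v_3,\dots,v_{n-2}$. Let $a,b,c$ be consecutive among these cities. Inequality (3) with $p=v_n$ gives
$$|ab|-|bc|\le|ap|-|cp|\le\kappa\,(|ab|+|bc|),\qquad \kappa=\frac{m+3}{\sqrt{(m+3)^2+1}}<1 .$$
So $|bc|\ge\frac{1-\kappa}{1+\kappa}|ab|$. Since $|v_3v_4|\ge1$, there is a number $\mu>0$, depending only on $m$, such that $\min_{i\ne j}|t_i-t_j|\ge\mu$ whenever $P(t)$ is an RM-set.

Consider a recognition tree, preceded by a test that $t\in[1,m]^m$. On the set it accepts, the continuous function $\min_{i\neq j}|t_i-t_j|$ takes no value in $(0,\mu)$, however coinciding points are treated. Different permutations therefore lie in different components of this set. By Ben-Or's theorem [3], a tree of depth $h$ accepts a subset of $\mathbb R^m$ with at most $2^{O(h+m)}$ components. Thus $h=\Omega(m\log m)$.

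For a Las Vegas algorithm, stop and reject after twice the worst-case expected cost. For some fixed choice of the random bits, at least half of the permutations are still accepted, and the same argument applies. ∎

## 5. RM-sets in higher dimensions

In the plane, Lemma 2.1 prevents the path from crossing the boundary of a convex hull of later cities. In space this obstacle disappears. We will see that lifting a single city out of a plane can forbid a thin parabola of that plane, pointing toward the later cities.

In the following construction $U\ge 2$ bounds the data, and $M=U^K$ for a sufficiently large constant $K$. In estimates of lengths and angles, the symbols $O$, $\Omega$ and $\Theta$ hide factors bounded by fixed powers of $U$, independent of $K$. We call the last coordinate the *height* and denote its unit vector by $w$.

We are given *sites* of height zero with the following properties.

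- Their abscissae are $O(M^3)$ and differ pairwise by at least $M^2$. Their other coordinates are $O(1)$.
- In order of abscissa, the first site has distance 1 from the first axis, and the last three sites $r_1,r_2,r_3$ lie on this axis.
- Some sites, other than the first two and the last three, are *marked*. Each marked site carries a unit vector $u$ of height zero that makes an angle $O(M^{-2})$ with the positive first axis.

Let $\varepsilon=\Theta(M^{-3})$. List the sites in order of abscissa, and replace each marked site $b$ by the four cities

$$g=b-(1+4\varepsilon)u,\qquad a=b-4\varepsilon u,\qquad b,\qquad c=b-\varepsilon u+4\varepsilon w,$$

in this order. Then $|ga|=1$, $|ab|=4\varepsilon$, $|ac|=5\varepsilon$ and $|bc|=\sqrt{17}\,\varepsilon$. Finally, insert after $r_2$ the point $r_2'$ of the first axis that lies $M^{-5}$ to its right. Let $(v_1,\dots,v_N)$ be the resulting sequence. The cities that follow $c$ are called *far from $b$*.

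For such a city $p$, let $h$ be its height and put $X=(p-b)\cdot u$. The decisive condition is

$$|bp|-X\ \ge\ 8\varepsilon-4h . \tag{8}$$

**Lemma 5.1.** *Suppose that (8) holds strictly for $p=r_3$ and every marked site $b$. Then $\{v_1,\dots,v_N\}$ is an RM-set iff (8) holds for every marked site $b$ and every city $p$ far from $b$.*

**Proof.** All excesses are $O(M^{-2})$. By (7), we have $v_iv_{i+1}\,|\,v_jv_l$ whenever the abscissae of $v_j,v_l$ exceed those of $v_i,v_{i+1}$ by at least $1/2$. This covers all distinct $j,l>i+1$, also after exchanging $v_1$ and $v_2$, unless $(v_i,v_{i+1})$ is $(r_1,r_2)$ or one of the pairs $(g,a)$, $(a,b)$. In the first case $r_1r_2\,|\,r_2'r_3$ follows from (7) with zero excesses. For $(g,a)$ and $(a,b)$, the argument still covers any two far cities. We need three more quadruples, in which $p$ denotes a far city.

(i) *The cities $g,a,b,c$.* We have $|ga|+|bc|=1+\sqrt{17}\,\varepsilon$, whereas $|gb|+|ac|=1+9\varepsilon$ and $|gc|+|ab|\ge1+7\varepsilon$. Hence $ga\,|\,bc$.

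(ii) *The cities $g,a,b,p$.* The angle $\psi$ between $u$ and $p-b$ is $O(M^{-2})$, so $1-\cos\psi=O(M^{-4})$. Projecting onto the direction of $p-b$ gives $|ap|\ge|bp|$ and
$$|gp|\ge|bp|+(1+4\varepsilon)\cos\psi>|bp|+1 .$$
Since $|ga|=1<|gb|$, we obtain $ga\,|\,bp$.

(iii) *The cities $a,b,c,p$.* The angle between $p-c$ and $u$ is $O(M^{-2})$, and $c-a=\varepsilon(3u+4w)$. Hence $(p-c)\cdot(c-a)>0$ and $|cp|<|ap|$. Together with $|ab|<|bc|$ this gives $|ab|+|cp|<|ap|+|bc|$. The other inequality, $|ab|+|cp|\le|ac|+|bp|$, says that $|cp|\le|bp|+\varepsilon$. Since
$$|cp|^2=|bp|^2+2\varepsilon X-8\varepsilon h+17\varepsilon^2,$$
it is equivalent to (8). In particular, $ab\,|\,cr_3$ by the assumption of the lemma.

If (8) always holds, we have now verified all inequalities (3), and the sequence is an RM-sequence.

Whether or not (8) always holds, the sequence is rigid. The cases not covered by (7) are settled by $ga\,|\,bc$ and $ab\,|\,cr_3$. Moreover, $\{r_2',r_3\}$ is not a leading pair, because
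$$|r_2'r_3|+|r_2v_1|-|r_2'r_2|-|r_3v_1|=e(v_1,r_2)-e(v_1,r_3)-2M^{-5}>0 .$$
To see the last inequality, note that both excesses are values of the function $\sqrt{s^2+1}-s$. In the relevant range it decreases at rate $\Omega(M^{-6})$, so the two values differ by $\Omega(M^{-4})$.

By Lemma 4.1, every RM-order agrees with $(v_1,\dots,v_N)$ except possibly in the first two and the last two places. So each pair $a,b$ is followed by $c$ and by all cities far from $b$, and (8) is necessary by (iii). ∎

If $Y$ denotes the distance of $p$ from the line $b+\mathbb Ru$, then

$$|bp|-X=\frac{Y^2}{|bp|+X}. \tag{9}$$

**Theorem 5.2.** *Let $n$ points and $n$ lines in the plane be given, with integer coordinates and coefficients of absolute value at most $B$. With $O(n\log n)$ arithmetic operations one can construct at most $5n+6$ points in $\mathbb R^3$, with rational coordinates of $O(\log(nB))$ bits, that form an RM-set iff no given point lies on a given line.*

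**Proof.** Remove duplicates and apply the map $(x,y)\mapsto((2B+1)x+y,\,y)$. Now the points have distinct abscissae and no line is vertical. After an integer vertical shift by at most $n$, no line coincides with the $x$-axis. Cramer's rule gives an integer $T=(nB)^{O(1)}$ such that the given points, and all crossings among the lines and the $x$-axis, have abscissae in $(-T,T)$.

Take as sites

- the points $(-T-n-2,1)$ and $(-T-n-1,1)$;
- for each $i$, the point of the $i$th line with abscissa $-T-i$, which is marked;
- the given points;
- the points $(T,0)$, $(T+1,0)$ and $(T+2,0)$.

To the right of its marked site, a line contains no sites other than given points. For a suitable $U=(nB)^{O(1)}$, every nonzero vertical distance between a site and a line is at least $1/U$.

Multiply all abscissae by $M^2$, add a third coordinate equal to zero, and put $\varepsilon=M^{-3}$. Each stretched line has a slope $2\tau=O(M^{-2})$. Give its marked site $b$ the rational unit vector
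$$u=(1-\tau^2,\ 2\tau,\ 0)/(1+\tau^2).$$
The angle between $u$ and the line is $|2\arctan\tau-\arctan2\tau|=O(M^{-6})$.

Let $p$ be far from $b$. The denominator in (9) is $\Theta(M^2)$. If the site of $p$ is not on the line, then $Y=\Omega(1)$. Hence $|bp|-X=\Omega(M^{-2})$, and (8) holds strictly because $h\ge0$. This includes $p=r_3$. If $p$ is a given point on the line, then $h=0$ and $Y=O(M^{-4})$. Hence $|bp|-X=O(M^{-10})$, and (8) fails. Lemma 5.1 completes the proof. ∎

Thus an $O(n^{4/3-\delta})$ recognition algorithm in $\mathbb R^3$, for some $0<\delta<1/3$, would give the same bound for Hopcroft's problem with integer data.

**Theorem 5.3.** *Unless SETH fails, for every $\delta>0$ there is a constant $\lambda$ such that RM-sets of $n$ points in dimension at most $\lambda\log n$, with rational coordinates of $O(\log n)$ bits, cannot be recognized in $O(n^{2-\delta})$ time on a word RAM.*

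**Proof.** Consider the following problem: given $n$ red and $n$ blue vectors in $\{0,1\}^d$ and an integer $0\le D\le d$, decide whether some red and some blue vector have squared distance at most $D$. Alman and Williams [2] proved that SETH fails if, for some $\delta>0$, this problem can be solved in $O(n^{2-\delta})$ time for $d=\lambda\log n$ and every constant $\lambda$.

Remove duplicates within each color and translate all vectors into $\{2,3\}^d$. Put $U=n+d$ and $\varepsilon=(2D+1)/(32M^3)$, and take the following sites in $\mathbb R^{d+2}$:

- two sites at distance 1 from the first axis, with abscissae $-M^2$ and $0$;
- the marked site $(iM^2,y,0)$ for the $i$th red vector $y$, with $u$ along the first axis;
- the site $(M^3+jM^2,z,0)$ for the $j$th blue vector $z$;
- three sites on the first axis, with abscissae $M^3+(n+k)M^2$ for $k=1,2,3$.

Let $p$ be far from a marked site $b$. If $p$ belongs to another marked site, then $Y\ge1$ and $X=O(M^2)$, so (8) holds strictly by (9). Otherwise $h=0$, the number $Y^2$ is an integer, and
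$$|bp|-X=\frac{Y^2+O(M^{-1})}{2M^3},\qquad 8\varepsilon=\frac{D+1/2}{2M^3}.$$
So (8) holds strictly if $Y^2>D$ and fails otherwise. For the last four cities we have $Y^2\ge4d>D$. For a blue site, $Y^2$ is the squared distance between the red and the blue vector. By Lemma 5.1, the $O(n)$ cities form an RM-set iff all these squared distances exceed $D$. ∎

Two questions remain open: whether Theorem 3.4 has a deterministic counterpart, and whether RM-sets in $\mathbb R^3$ can be recognized in $\tilde O(n^{4/3})$ time.

## References

[1] S. Alamdari, T.M. Chan, E. Grant, A. Lubiw, V. Pathak, Self-approaching graphs, in: Proc. Graph Drawing 2012, Lecture Notes in Comput. Sci., Vol. 7704, Springer, 2013, pp. 260–271.

[2] J. Alman, R. Williams, Probabilistic polynomials and Hamming nearest neighbors, in: Proc. 56th FOCS, 2015, pp. 136–150.

[3] M. Ben-Or, Lower bounds for algebraic computation trees, in: Proc. 15th STOC, 1983, pp. 80–86.

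[4] M. de Berg, K. Buchin, B.M.P. Jansen, G.J. Woeginger, Fine-grained complexity analysis of two classic TSP variants, arXiv:1607.02725, 2016.

[5] M. de Berg, O. Cheong, M. van Kreveld, M. Overmars, Computational Geometry: Algorithms and Applications, 3rd ed., Springer, Berlin, 2008.

[6] R.E. Burkard, V.G. Deĭneko, On the traveling salesman problem with a relaxed Monge matrix, Inform. Process. Lett. 67 (1998) 231–237.

[7] R.E. Burkard, V.G. Deĭneko, R. van Dal, J.A.A. Van der Veen, G.J. Woeginger, Well-solvable special cases of the traveling salesman problem: A survey, SIAM Review 40 (1998) 496–546.

[8] E. Çela, V.G. Deĭneko, G.J. Woeginger, Recognising permuted Demidenko matrices, arXiv:2302.05191, 2023.

[9] T.M. Chan, D.W. Zheng, Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees, in: Proc. 33rd SODA, 2022, pp. 190–210.

[10] V.G. Deĭneko, R. Rudolf, J.A.A. Van der Veen, G.J. Woeginger, Three easy special cases of the Euclidean travelling salesman problem, RAIRO Oper. Res. 31 (1997) 343–362.

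[11] J. Erickson, On the relative complexities of some geometric problems, in: Proc. 7th Canadian Conference on Computational Geometry, 1995, pp. 85–90.

[12] J. Erickson, New lower bounds for Hopcroft's problem, Discrete Comput. Geom. 16 (1996) 389–418.

[13] H. Kaplan, W. Mulzer, L. Roditty, P. Seiferth, M. Sharir, Dynamic planar Voronoi diagrams for general distance functions and their algorithmic applications, Discrete Comput. Geom. 64 (2020) 838–904.

[14] M. Sharir, P.K. Agarwal, Davenport–Schinzel Sequences and Their Geometric Applications, Cambridge University Press, 1995.
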